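\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\op}{op}
\DeclareMathOperator{\Softmax}{\mathtt{SoftMax}}
\DeclareMathOperator{\Leverage}{\mathtt{Leverage}}

\title{Testing Softmax Models and Leverage Score Models:\\
A Single Proof via Orthogonal Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax sampling and leverage score sampling both turn a matrix and an input
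vector into a random row index. Gu, Song and Yin bounded the number of queries
needed to tell two such models apart, with a separate argument for each kind of
model. We give one short, self-contained proof of both of their main theorems.
In each model the output distribution is the normalized diagonal of an
orthogonal projection, which has rank one for softmax. Both lower bounds then
come from applying Cauchy--Schwarz to two projections, and both upper bounds
come from differentiating a projection. The argument also improves the leverage
score lower bound by a factor of the dimension $d$. The improved bound is tight,
so its $\epsilon^{-1}$ dependence cannot be replaced by $\epsilon^{-2}$. This
answers a question of Gu, Song and Yin.
\end{abstract}

\section{Introduction}\label{sec:intro}

The attention layers of large language models (LLMs) use the softmax function to
convert scores into probabilities \cite{vsp17}. Randomized linear algebra and
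graph sparsification use leverage scores to decide which rows of a matrix to
sample \cite{dmmw12,ss08}. In both settings a matrix of parameters controls a
distribution on row indices, and one would like to know how much the samples
reveal about the matrix.

Gu, Song and Yin \cite{gsy25} posed this as a testing problem. Let
$A\in\R^{n\times d}$. The model $\Softmax_A$ answers a query $x\in\R^d$ with an
index $i$ drawn with probability proportional to $\exp((Ax)_i)$. The model
$\Leverage_A$ answers a query $s\in\R^n$ with an index drawn in proportion to
the leverage scores of $\Diag(s)^{-1}A$. A tester knows two matrices $A$ and
$B$, makes adaptive queries from a bounded set, and must decide which matrix is
in use.

The two models are analyzed separately in \cite{gsy25}. Each lower bound is first
proved for a special kind of perturbation, and is then extended along a chain of
$n$ intermediate distributions. Each upper bound has its own Taylor expansion.
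The resulting theorems look alike, which suggests a question:
\begin{center}
{\it Is there one direct argument that covers both models?}
\end{center}
We show that there is. A leverage score distribution is the diagonal of an
orthogonal projection, divided by its rank. So is a softmax distribution: project
onto the line spanned by $\exp(Ax/2)$. We therefore need only two facts about
such diagonals, an inequality and a derivative.

\subsection{Main Result}

We prove Theorems 1.1 and 1.2 of \cite{gsy25} in the following form.

\begin{theorem}[Informal version of Theorems~\ref{thm:soft-lower}
and~\ref{thm:soft-upper}]
For testing $\Softmax_A$ against $\Softmax_B$:
1) $\Omega(\epsilon^{-2})$ queries are necessary whenever
$\|A-B\|_{2\to\infty}\le\epsilon$;
2) $O(\epsilon^{-2}\nu^{-1})$ queries suffice when $B=A+\epsilon M$ and
$\epsilon$ is small. Here $\nu$ is an explicit variance determined by $A$ and $M$.
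\end{theorem}

\begin{theorem}[Informal version of Theorems~\ref{thm:lev-lower}
and~\ref{thm:lev-upper}]
For testing $\Leverage_A$ against $\Leverage_B$, where $A$ and $B$ have rows
$a_i^\top$ and $b_i^\top$:
1) $\Omega(d\epsilon^{-1})$ queries are necessary whenever
$\sum_i\|b_ib_i^\top-a_ia_i^\top\|_{\op}\le\epsilon$;
2) $O(\epsilon^{-2}\nu^{-1})$ queries suffice when $B=A+\epsilon M$ and
$\epsilon$ is small. Again $\nu$ is an explicit variance determined by $A$ and $M$.
\end{theorem}

The formal versions contain Theorems 3.2, 3.5, 4.2 and 4.3 of \cite{gsy25}, with
explicit constants and with the full dependence on all parameters. They also
contain the matching local lower bounds (Theorems 3.6 and 4.4 there). The factor
$d$ is new, and Proposition~\ref{prop:tight} shows that the resulting bound is
optimal.

\subsection{Related Work}

\paragraph{Softmax Distributions}
The problem, the models and the variances $\nu$ are due to \cite{gsy25}, which
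has the only earlier proof of the two theorems that we know. For the softmax
lower bound taken alone, a short route was already available. Van der Vaart and
van Zanten \cite[Lemma 3.1]{vz08} bound the Hellinger distance between densities
proportional to $e^v$ and $e^w$ by comparing the vectors $e^{v/2}$ and $e^{w/2}$.
In rank one, our argument is essentially theirs. We extend the comparison from
vectors to subspaces, so that it also yields the leverage score lower bound.

\paragraph{Leverage Scores}
Holodnak, Ipsen and Wentworth \cite{hiw15} bound the change in an individual
leverage score using principal angles. Gu, Song, Yin and Zhang
\cite[Lemma G.3]{gsyz24} regard the square root of a leverage score as the length
of a projected coordinate vector, and control it by the operator norm distance
between projections. We take the same view, but sum over all coordinates before
estimating, which avoids any dependence on $n$. The way we then compare two
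projections is standard in perturbation theory \cite{w73}. The formula for the
derivative of a projection appears in Golub and Pereyra \cite{gp73}.

\paragraph{Hypothesis Testing}
It is classical that the Hellinger distance governs the cost of testing between
two distributions \cite{pw25}, and that its local behavior is given by Fisher
information \cite[Chapter 7]{v98}. The version for adaptive queries that we use is
Theorem 3.1 of \cite{gsy25}. More recently, Zhang, Peng, Wang and Wang
\cite{zpww26} studied equality testing for a discrete attention model, which is a
different problem. All of these citations are for credit only, since we prove
everything that we use.

\paragraph{Roadmap.}
Section~\ref{sec:preli} sets up the problem. Section~\ref{sec:general} proves the
two facts about projections. Section~\ref{sec:softmax} applies them in rank one,
and Section~\ref{sec:leverage} applies them in rank $d$.
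Section~\ref{sec:discussion} compares the proof with the original one, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:preli}

Sections~\ref{sec:notation} and~\ref{sec:info} fix notation and distances.
Section~\ref{sec:testing} describes the testing problem.
Sections~\ref{sec:def-soft} and~\ref{sec:def-lev} write the two models in a
common form.

\subsection{Notation}\label{sec:notation}

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the $i$-th coordinate vector. The
function $\exp$ acts entrywise on vectors. The Frobenius norm is $\|\cdot\|_F$,
the spectral norm is $\|\cdot\|_{\op}$, and $\|A\|_{2\to\infty}$ is the largest
Euclidean norm of a row of $A$. For a distribution $P$ on $[n]$ and $u\in\R^n$,
the mean and variance of $u_i$ under $i\sim P$ are $\E_P[u]$ and $\Var_P(u)$.

For $X\in\R^{n\times k}$ of rank $k$, let $X^\dagger=(X^\top X)^{-1}X^\top$. Then
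$\Pi_X=XX^\dagger$ is the orthogonal projection onto the column space of $X$. Its
trace is $k$, so
\begin{align}\label{eq:mu}
\mu_X(i):=\frac{(\Pi_X)_{i,i}}{k}=\frac{\|\Pi_Xe_i\|_2^2}{k}
\end{align}
is a distribution on $[n]$. We have $\mu_X(i)>0$ exactly when row $i$ of $X$ is
nonzero. The distribution is unchanged if we multiply $X$ by a nonzero scalar or
negate some of its rows.

\subsection{Information Theory}\label{sec:info}

\begin{definition}[TV and Hellinger distances]
For distributions $P=(p_i)$ and $Q=(q_i)$ on a finite set, let
\begin{align*}
\TV(P,Q)=\frac12\sum_i|p_i-q_i|,\qquad
H^2(P,Q)=\frac12\sum_i(\sqrt{p_i}-\sqrt{q_i})^2=1-\sum_i\sqrt{p_iq_i}.
\end{align*}
\end{definition}

Factoring $p_i-q_i$ as a difference of squares and applying Cauchy--Schwarz gives
$\TV\le\sqrt2H$.

\subsection{Hypothesis Testing}\label{sec:testing}

\begin{definition}[Sample complexity]
A \emph{model} assigns a distribution $P_z$ on $[n]$ to each query $z$ in a
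compact subset $Z$ of a Euclidean space, continuously in $z$. It answers the
query $z$ with a fresh sample from $P_z$. A \emph{tester} for two models $P,Q$ is
a randomized adaptive algorithm that queries one of them and names it correctly
with probability at least $2/3$, whichever it is. The \emph{sample complexity}
$N(P,Q)$ is the least worst-case number of queries of a tester, or $\infty$ if no
tester exists.
\end{definition}

The next lemma is the usual reduction to a single query. We include its standard
proof in Appendix~\ref{app:testing}.

\begin{lemma}\label{lem:testing}
If $h=\max_{z\in Z}H^2(P_z,Q_z)$, then $\frac1{18h}\le N(P,Q)\le\frac3h$.
\end{lemma}

\subsection{Softmax Model}\label{sec:def-soft}

\begin{definition}[Softmax model \cite{gsy25}]
Fix $E>0$ and $A\in\R^{n\times d}$. The queries are the vectors $x\in\R^d$ with
$\|x\|_2\le E$. The distribution $\Softmax_A(x)$ gives $i$ the mass
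$\exp(Ax)_i/\sum_j\exp(Ax)_j$.
\end{definition}

For a single column $X$, Eq.~\eqref{eq:mu} reads $\mu_X(i)=X_i^2/\|X\|_2^2$. Hence
\begin{align}\label{eq:soft}
\Softmax_A(x)=\mu_{\exp(Ax/2)}.
\end{align}

\subsection{Leverage Score Model}\label{sec:def-lev}

\begin{definition}[Leverage score model \cite{gsy25}]
Fix $0<c<C$ and $A\in\R^{n\times d}$ of rank $d$. The queries are the vectors
$s\in\R^n$ with $c\le s_i^2\le C$ for all $i$. Writing $A_s=\Diag(s)^{-1}A$, we set
$\Leverage_A(s)=\mu_{A_s}$.
\end{definition}

\section{General Result}\label{sec:general}

Section~\ref{sec:global} proves the inequality behind both lower bounds.
Section~\ref{sec:local} computes the derivative behind both upper bounds.

\subsection{Comparing Two Projections}\label{sec:global}

\begin{lemma}\label{lem:global}
Let $X,Y\in\R^{n\times k}$ have rank $k$, and let $X^\top X\succeq\lambda I$ with
$\lambda>0$. Then
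\begin{align*}
H^2(\mu_X,\mu_Y)\le\frac{\|X-Y\|_F^2}{k\lambda}.
\end{align*}
\end{lemma}

\begin{proof}
Let $R=I-\Pi_Y$, an orthogonal projection with $RY=0$. Then
\begin{align*}
kH^2(\mu_X,\mu_Y)
&=k-\sum_{i=1}^n\|\Pi_Xe_i\|_2\,\|\Pi_Ye_i\|_2\\
&\le k-\tr[\Pi_X\Pi_Y]\\
&=\tr[R\,\Pi_XR]\\
&\le\lambda^{-1}\|RX\|_F^2\\
&\le\lambda^{-1}\|X-Y\|_F^2,
\end{align*}
where the first step is Eq.~\eqref{eq:mu}, the second is Cauchy--Schwarz in each
term, the third uses $R^2=R$ and $\tr[\Pi_X]=k$, the fourth uses
$\Pi_X\preceq\lambda^{-1}XX^\top$, and the last uses $RX=R(X-Y)$.
\end{proof}

\subsection{Differentiating a Projection}\label{sec:local}

For $X,D\in\R^{n\times k}$ with $X$ of rank $k$, define $w(X,D)\in\R^n$ by
\begin{align}\label{eq:w}
w(X,D)_i=\frac{((I-\Pi_X)DX^\dagger)_{i,i}}{(\Pi_X)_{i,i}}.
\end{align}
If row $i$ of $X$ is zero, then $X^\dagger e_i=0$, so the numerator and the
denominator both vanish. In that case we set $w(X,D)_i=0$. Below, a dot denotes
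the derivative in $t$ at $t=0$.

\begin{lemma}\label{lem:local}
Let $X_z(t)\in\R^{n\times k}$ be smooth in $(z,t)$ near $Z\times\{0\}$. Suppose
that every $X_z:=X_z(0)$ has rank $k$ and the same set $J$ of nonzero rows, and
that
\begin{align*}
V:=\max_{z\in Z}\Var_{\mu_{X_z}}\big(w(X_z,\dot X_z)\big)>0.
\end{align*}
Let $N_\epsilon$ be the sample complexity of testing $z\mapsto\mu_{X_z}$ against
$z\mapsto\mu_{X_z(\epsilon)}$. For all small enough $\epsilon>0$, we have
$N_\epsilon\le9/(\epsilon^2V)$. If $J=[n]$, we also have
$N_\epsilon\ge1/(18\epsilon^2V)$.
\end{lemma}

\begin{proof}
We drop the subscript $z$. Write $p_i(t)=\mu_{X(t)}(i)$, $p_i=p_i(0)$,
$w=w(X,\dot X)$ and $W=(I-\Pi_X)\dot XX^\dagger$. The projection
$\Pi(t)=\Pi_{X(t)}$ satisfies
\begin{align*}
\dot\Pi
&=\dot XX^\dagger+(\dot XX^\dagger)^\top
  -(X^\dagger)^\top(X^\top\dot X+\dot X^\top X)X^\dagger\\
&=W+W^\top,
\end{align*}
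where the first step is the product rule for $X(X^\top X)^{-1}X^\top$, and the
second uses $(X^\dagger)^\top X^\top=\Pi_X$. Taking diagonals gives
$\dot p_i=2p_iw_i$ for all $i$. Since $\sum_i\dot p_i=0$, the vector $w$ has mean
zero under $\mu_X$.

For $i\in J$, the function $\sqrt{p_i(t)}$ is smooth in $(z,t)$ near the compact
set $Z\times\{0\}$, and its derivative at $t=0$ is $\sqrt{p_i}\,w_i$. By Taylor's
theorem, uniformly in $z$,
\begin{align*}
H^2(\mu_X,\mu_{X(\epsilon)})
\ge\frac12\sum_{i\in J}\big(\epsilon\sqrt{p_i}\,w_i+O(\epsilon^2)\big)^2
=\frac{\epsilon^2}2\Var_{\mu_X}(w)+O(\epsilon^3),
\end{align*}
with equality when $J=[n]$. For small $\epsilon$, the maximum over $z$ is
therefore at least $\epsilon^2V/3$, and it is at most $\epsilon^2V$ when $J=[n]$.
Lemma~\ref{lem:testing} gives both claims.
\end{proof}

\section{Softmax Model}\label{sec:softmax}

Here we take $k=1$. Section~\ref{sec:soft-lower} gives the lower bound, and
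Section~\ref{sec:soft-upper} gives the upper bound.

\subsection{Lower Bound}\label{sec:soft-lower}

\begin{theorem}[Lower bound]\label{thm:soft-lower}
If $\|A-B\|_{2\to\infty}\le\epsilon$, then
\begin{align*}
N(\Softmax_A,\Softmax_B)\ge\frac1{18\epsilon^2E^2}.
\end{align*}
\end{theorem}

\begin{proof}
Fix a query $x$ and let $r=\epsilon E$, so that $\|Bx-Ax\|_\infty\le r$. By
Eq.~\eqref{eq:soft}, the two output distributions are $\mu_X$ and $\mu_Y$, where
\begin{align*}
X=\exp(Ax/2),\qquad Y=e^{-r/2}\exp(Bx/2).
\end{align*}
For each $i$ we have $1-r\le e^{-r}\le Y_i/X_i\le1$. Thus
$\|X-Y\|_2\le r\|X\|_2$, and Lemma~\ref{lem:global} with $\lambda=\|X\|_2^2$ gives
$H^2(\mu_X,\mu_Y)\le r^2$. Now apply Lemma~\ref{lem:testing}.
\end{proof}

\subsection{Upper Bound}\label{sec:soft-upper}

A bound of order $\epsilon^{-2}\nu^{-1}$ is meaningful only for $\nu>0$, so we
assume this here and in Theorem~\ref{thm:lev-upper}.

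\begin{theorem}[Upper bound and local tightness]\label{thm:soft-upper}
Let $A,M\in\R^{n\times d}$, and suppose that
$\nu=\max_{\|x\|_2\le E}\Var_{\Softmax_A(x)}(Mx)$ is positive. For all small
enough $\epsilon>0$,
\begin{align*}
\frac2{9\epsilon^2\nu}\le N(\Softmax_A,\Softmax_{A+\epsilon M})
\le\frac{36}{\epsilon^2\nu}.
\end{align*}
\end{theorem}

\begin{proof}
Take $X_x(t)=\exp((A+tM)x/2)$, which has no zero entry. Write $X=X_x(0)$ and
$u=Mx$. Then $\dot X_i=u_iX_i/2$, so $\Pi_X\dot X=\frac12\E_{\mu_X}[u]\,X$.
Eq.~\eqref{eq:w} becomes $w(X,\dot X)_i=\frac12(u_i-\E_{\mu_X}[u])$. Hence
Lemma~\ref{lem:local} applies with $V=\nu/4$.
\end{proof}

\section{Leverage Score Model}\label{sec:leverage}

Here we take $k=d$. Section~\ref{sec:lev-lower} gives the lower bound, and
Section~\ref{sec:lev-upper} gives the upper bound.

\subsection{Lower Bound}\label{sec:lev-lower}

\begin{theorem}[Lower bound]\label{thm:lev-lower}
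Let $A,B\in\R^{n\times d}$ have rank $d$, with rows $a_i^\top$ and $b_i^\top$.
Suppose that $A^\top A\succeq\delta I$ with $\delta>0$, and that
$\sum_{i=1}^n\|b_ib_i^\top-a_ia_i^\top\|_{\op}\le\epsilon$. Then
\begin{align*}
N(\Leverage_A,\Leverage_B)\ge\frac{d\,c\,\delta}{36\,C\epsilon}.
\end{align*}
\end{theorem}

\begin{proof}
Negating a row of $B$ changes neither the model nor the hypothesis, so we may
assume that $\langle a_i,b_i\rangle\ge0$ for all $i$. Fix $i$, and let
$u=b_i-a_i$, $v=b_i+a_i$ and $\Delta_i=b_ib_i^\top-a_ia_i^\top$. Then
$\|u\|_2\le\|v\|_2$ and $2\Delta_i=uv^\top+vu^\top$. From
$2u^\top\Delta_iv=\|u\|_2^2\|v\|_2^2+\langle u,v\rangle^2$ we get
\begin{align}\label{eq:sign}
2\|\Delta_i\|_{\op}\ge\|u\|_2\|v\|_2\ge\|b_i-a_i\|_2^2.
\end{align}
Summing over $i$ gives $\|A-B\|_F^2\le2\epsilon$.

Every query $s$ satisfies $A_s^\top A_s\succeq(\delta/C)I$ and
$\|A_s-B_s\|_F^2\le\|A-B\|_F^2/c$. By Lemma~\ref{lem:global},
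\begin{align}\label{eq:frob}
H^2(\mu_{A_s},\mu_{B_s})\le\frac{C\|A-B\|_F^2}{d\,c\,\delta}
\le\frac{2C\epsilon}{d\,c\,\delta}.
\end{align}
Now apply Lemma~\ref{lem:testing}.
\end{proof}

Eq.~\eqref{eq:sign} is a comparison familiar from phase retrieval, where a vector
is likewise determined only up to sign. The bound proved in \cite{gsy25} is
$\Omega(c\delta/(C\epsilon))$, and the authors ask whether $\epsilon^{-1}$ can be
improved to $\epsilon^{-2}$. The following proposition, proved in
Appendix~\ref{app:tight}, shows that it cannot.

\begin{proposition}\label{prop:tight}
For all $d\ge1$, $\delta>0$ and $0<\epsilon\le c\delta/C$, there are
$A,B\in\R^{(d+1)\times d}$ that satisfy the hypotheses of
Theorem~\ref{thm:lev-lower} and have
$N(\Leverage_A,\Leverage_B)\le6\,d\,c\,\delta/(C\epsilon)$.
\end{proposition}

\subsection{Upper Bound}\label{sec:lev-upper}

\begin{theorem}[Upper bound and local tightness]\label{thm:lev-upper}
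Let $A,M\in\R^{n\times d}$ with $A$ of rank $d$. Let $w_s=w(A_s,M_s)$, where
$M_s=\Diag(s)^{-1}M$, and suppose that $\nu=\max_s\Var_{\Leverage_A(s)}(w_s)$ is
positive. For all small enough $\epsilon>0$,
\begin{align*}
N(\Leverage_A,\Leverage_{A+\epsilon M})\le\frac9{\epsilon^2\nu}.
\end{align*}
If $A$ has no zero row, this sample complexity is also at least
$1/(18\epsilon^2\nu)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:local} to $X_s(t)=A_s+tM_s$. Here $J$ is the set of nonzero
rows of $A$, and $V=\nu$.
\end{proof}

By Eq.~\eqref{eq:w}, our $w_s$ is the vector of the same name in
\cite[Theorem 4.3]{gsy25}. The definition there divides by every leverage score,
so it already presupposes that $A$ has no zero row.

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with the Original Proof.}
For the softmax lower bound, \cite{gsy25} first solves an extremal problem for
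perturbations that take two values. It then sorts the coordinates, chains $n$ such
perturbations together, and reduces a general perturbation to two monotone ones.
For the leverage score lower bound, it first changes a single row, using two-sided
spectral bounds and a TV estimate. It then splits on the size of $\epsilon$ and
chains $n$ row replacements together. Lemma~\ref{lem:global} replaces both
arguments, with no intermediate models and no smallness assumption. What remains
is to use a symmetry of $\mu_Y$ to bring $Y$ close to $X$: a scalar for softmax,
and row signs for leverage scores.

For the upper bounds we keep the idea of \cite{gsy25}, which is to expand the
Hellinger distance. By Eq.~\eqref{eq:soft}, one expansion serves both models. We
claim no simplification of the standard Lemma~\ref{lem:testing}.

\paragraph{The Two Exponents.}
The lower bounds $\epsilon^{-2}$ and $\epsilon^{-1}$ come from the same quadratic
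inequality. They differ because $\epsilon$ bounds a distance in
Theorem~\ref{thm:soft-lower}, while it bounds a squared distance in
Theorem~\ref{thm:lev-lower}. Indeed, the first inequality in Eq.~\eqref{eq:frob}
holds for every $B$ of rank $d$, and it gives
\begin{align*}
N(\Leverage_A,\Leverage_B)\ge\frac{d\,c\,\delta}{18\,C\|A-B\|_F^2}.
\end{align*}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Both main theorems of \cite{gsy25} follow from one inequality and one derivative
for the diagonal of a projection. Our tester, like the original one, repeats a
best query without saying how to compute it. The question in \cite{gsy25} of
finding such a query efficiently is not addressed here. It would also be
interesting to know whether projections help with goodness-of-fit and two-sample
testing for these models.

\appendix

\section{Missing Proofs}

Appendix~\ref{app:testing} proves the reduction to a single query.
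Appendix~\ref{app:tight} gives the tightness example, which the main theorems do
not use.

\subsection{Reduction to a Single Query}\label{app:testing}

\begin{proof}[Proof of Lemma~\ref{lem:testing}]
{\bf Lower bound.}
Take a tester, pad it to exactly $m$ queries, and fix its random coins. The $j$-th
query $z_j$ is then a function of the earlier answers $y_1,\dots,y_{j-1}$. The
laws $P^*,Q^*$ of the answer sequence under the two models satisfy
\begin{align*}
1-H^2(P^*,Q^*)
=\sum_{y\in[n]^m}\prod_{j=1}^m\sqrt{P_{z_j}(y_j)Q_{z_j}(y_j)}
\ge(1-h)^m\ge1-mh,
\end{align*}
where the second step sums out $y_m,y_{m-1},\dots,y_1$ in turn, each sum being at
least $1-h$. Hence $\TV(P^*,Q^*)\le\sqrt{2mh}$. Averaging over the coins, the
probability that the tester names $P$ differs by at most $\sqrt{2mh}$ between the
two models. This difference must be at least $1/3$, so $m\ge1/(18h)$.

{\bf Upper bound.}
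We may assume $h>0$. Repeat a maximizing query $z$ exactly
$m=\lceil2/h\rceil\le3/h$ times, and name the model under which the answers are
more likely. The two error probabilities add up to
\begin{align*}
\sum_{y\in[n]^m}\min\{P_z^{\otimes m}(y),Q_z^{\otimes m}(y)\}
\le\sum_{y\in[n]^m}\sqrt{P_z^{\otimes m}(y)Q_z^{\otimes m}(y)}
=(1-h)^m,
\end{align*}
which is at most $e^{-2}<1/3$.
\end{proof}

\subsection{Tightness for Leverage Score Model}\label{app:tight}

The example is a $d$-dimensional version of the one that \cite{gsy25} uses to
motivate the constraint on $s$.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let
\begin{align*}
A=\begin{bmatrix}\sqrt\delta\,I_d\\0\end{bmatrix},\qquad
B=\begin{bmatrix}\sqrt\delta\,I_d\\\sqrt\epsilon\,e_1^\top\end{bmatrix},\qquad
s=(\sqrt C,\dots,\sqrt C,\sqrt c).
\end{align*}
Then $A^\top A=\delta I$ and $\sum_i\|b_ib_i^\top-a_ia_i^\top\|_{\op}=\epsilon$.
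On the query $s$, the model $\Leverage_A$ never returns $d+1$, while
$\Leverage_B$ returns it with probability
\begin{align*}
q=\frac1d\cdot\frac{\epsilon/c}{\delta/C+\epsilon/c}
\ge\frac{C\epsilon}{2\,d\,c\,\delta},
\end{align*}
where the inequality uses $\epsilon/c\le\delta/C$. Repeat this query
$\lceil2/q\rceil\le3/q$ times, and name $B$ exactly when $d+1$ appears. The error
probability is zero under $A$ and at most $e^{-2}<1/3$ under $B$.
\end{proof}

\end{document}
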